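# Limits of Shrinkage Predictive Inference under a Theta-min Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kullback–Leibler prediction in the Gaussian sequence model with a known, fixed variance ratio $r$, when at most $s$ of the $n$ means are nonzero and each of these has size at least $a$. Performance is measured by the regret against an oracle that knows the support. Our main result concerns priors whose posterior mean shrinks every coordinate toward zero, including all Gaussian scale mixtures with arbitrarily dependent scales. Let $s=n^{\beta+o(1)}$ and $a=c\sqrt{2\log n}$, with $0<\beta<1$ and $c>\sqrt{1-\beta}$. The smallest regret of such priors is $n^{1-\ell^2+o(1)}$, where $\ell=2c-\sqrt{2c^2+\beta-1}$. Unrestricted predictive densities reach the polynomially smaller value $n^{1-c^2+o(1)}$. Shrinkage therefore has its own boundary for vanishing regret, $c=1+\sqrt{\beta/2}$. For the Horseshoe with $c>1$ and $s\le n/2$, the optimal regret over all hyperpriors is $(2+o(1))s/\{(1+r)c^2\log n\}$. When $s/n\to0$, we also show that the rate $s\sqrt{\log(n/s)}$ of Zhai and Ročková is the minimax rate at $a=\sqrt{2\log(n/s)}+O(1)$, and that their procedure attains the minimax constant there.

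## 1 Introduction

Predicting a sparse Gaussian sequence becomes easier when its signals are known to be strong. Let $\boldsymbol Y\sim N_n(\boldsymbol\theta,I_n)$ be observed, and let $\tilde{\boldsymbol Y}\sim N_n(\boldsymbol\theta,rI_n)$ be an independent future vector. A predictive density $\hat p$ has Kullback–Leibler (KL) risk
$$
\rho_n(\boldsymbol\theta,\hat p)=\mathbb E_{\boldsymbol\theta}\log\frac{p(\tilde{\boldsymbol Y}\mid\boldsymbol\theta)}{\hat p(\tilde{\boldsymbol Y}\mid\boldsymbol Y)} .
$$
We consider the theta-min class
$$
\Theta_n(s;a)=\{\boldsymbol\theta\in\mathbb R^n:\ \|\boldsymbol\theta\|_0\le s,\ \ |\theta_i|\ge a\text{ whenever }\theta_i\ne0\}.
$$
The risk is lower semicontinuous in $\boldsymbol\theta$, so requiring $|\theta_i|>a$ changes none of the results. Put $v=r/(1+r)$ and $\rho_*=\frac12\log(1/v)$. An oracle that knows the support can predict each signal coordinate by $N(Y_i,1+r)$ and each other coordinate by $N(0,r)$. Its risk is $\rho_*\|\boldsymbol\theta\|_0$, which is minimax given the support. The *regret* of $\hat p$ is
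$$
\Delta(\hat p)=\sup_{\boldsymbol\theta\in\Theta_n(s;a)}\big\{\rho_n(\boldsymbol\theta,\hat p)-\rho_*\|\boldsymbol\theta\|_0\big\}.
$$

Without a theta-min condition, Mukherjee and Johnstone (2015) showed that the minimax risk is asymptotic to $(1+r)^{-1}s\log(n/s)$ as $s/n\to0$. Mukherjee and Johnstone (2022) attained it with Bayes rules, and Ročková (2023) obtained the rate adaptively with spike-and-slab priors. Zhai and Ročková (2026) treated the Horseshoe prior of Carvalho et al. (2010) through its representation as a Gaussian scale mixture. With an exponential hyperprior on the global scale, they bounded the risk over $\Theta_n(s;c\sqrt{2\log n})$ by a multiple of $s\sqrt{\log(n/s)}$, for $c>\sqrt6$. We ask how far this bound can be lowered by a sharper analysis, by another hyperprior, by another scale mixture, or by any method at all.

The closest earlier results concern estimation. Under quadratic loss, Ndaoud (2019) found when the minimax risk over $\Theta_n(s;a)$ matches the oracle risk to first order, and described the transition up to a factor of four. Wakayama (2026) characterized when hierarchical Horseshoe and related posterior means match the oracle to first order. That work assumes polynomial sparsity and bounded coefficients, and its expansion of the signal risk has a remainder $O(s/\log n)$. Bellec (2018) proved that convex penalties carry an unavoidable bias at large signals. Butucea et al. (2018) located the boundary for exact support recovery, and Abraham et al. (2024) studied multiple testing in the window $a=\sqrt{2\log(n/s)}+O(1)$. None of these results determines the optimal additive regret.

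Our first and main result is a lower bound on the regret of every shrinkage prior, hierarchical or not. A separable Gaussian scale mixture matches it up to a power of $a$. Our second result gives the optimal regret exponent over all predictive densities. For $s=n^{\beta+o(1)}$ with $0<\beta<1$, and $a=c\sqrt{2\log n}$, three different boundaries emerge:
$$
1\quad<\quad1+\sqrt{\beta/2}\quad<\quad1+\sqrt\beta .
$$
Once $c$ exceeds the first, the regret can tend to zero. The second is where shrinkage priors become able to achieve this. The third is the known boundary for exact support recovery.

We then return to the Horseshoe. For $c>1$ and $s/n\to0$, the procedure of Zhai and Ročková has maximum risk $(1+o(1))s\rho_*$, so the logarithmic factor in their bound can be removed. Their rate remains valid down to $a=\sqrt{2\log(n/s)}-O(1)$, and no method achieves it further down. On the other hand, for $c>1$ no hyperprior brings the regret below order $s/\log n$.

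Section 2 treats general shrinkage priors, and Section 3 treats the Horseshoe. The longer proofs are in the appendices. Throughout, $r$ is fixed, $Z\sim N(0,1)$, $\phi_w$ is the $N(0,w)$ density, and $\psi(b)=\mathbb E(Z-b)_+$. The positive constants $C,C_1,a_0,c_1,c_2,\dots$ depend only on $r$, and $C$ may change from line to line.

## 2 General Shrinkage Priors

### 2.1 Shrinkage and Risk Decomposition

Let $\pi$ be a probability measure on $\mathbb R^n$, with Bayes predictive density $\hat p_\pi$. For an observation $\boldsymbol X\sim N_n(\boldsymbol\theta,wI_n)$, let $m_w$ be the marginal density and $\hat{\boldsymbol\theta}_w$ the posterior mean.

**Definition 2.1.** We call $\pi$ a *shrinkage prior* if $\hat\theta_{w,i}(\boldsymbol x)$ lies between $0$ and $x_i$ for all $i$, all $\boldsymbol x$ and all $w\in[v,1]$.

A Gaussian scale mixture has $\boldsymbol\theta\mid\boldsymbol u\sim N_n(0,\operatorname{diag}(u_i^2))$, with any joint law for $\boldsymbol u\in[0,\infty)^n$. It is a shrinkage prior because $\hat\theta_{w,i}(\boldsymbol x)=x_i\,\mathbb E[u_i^2/(w+u_i^2)\mid\boldsymbol x]$.

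More generally, every mixture of products of symmetric unimodal laws is a shrinkage prior. For a single factor, symmetry gives the posterior mean the sign of $x$. The marginal is again symmetric and unimodal, so $x+wm_w'(x)/m_w(x)\le x$ for $x\ge0$. Mixing preserves both properties. Thus spike-and-slab priors with centered uniform, Laplace or Cauchy slabs are covered, under any prior on the support.

We use the following identity, valid for every probability prior (George et al., 2006; Brown et al., 2008, Theorem 1):
$$
\rho_n(\boldsymbol\theta,\hat p_\pi)=\int_v^1\frac{\mathbb E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}_w(\boldsymbol X)-\boldsymbol\theta\|^2}{2w^2}\,dw. \tag{2.1}
$$
A coordinate with quadratic risk $w$ contributes exactly $\rho_*$. For Gaussian scale mixtures we also use the formula of Stein (1981),
$$
\mathbb E_{\boldsymbol\theta}(\hat\theta_{w,i}-\theta_i)^2=w+w^2\,\mathbb E_{\boldsymbol\theta}U_{w,i}(\boldsymbol X),\qquad U_{w,i}=2\frac{\partial_i^2m_w}{m_w}-\Big(\frac{\partial_im_w}{m_w}\Big)^2. \tag{2.2}
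$$

### 2.2 Bias at the Weakest Signal

The next lemma shows that a downward bias at the point $a$ forces excess risk somewhere beyond $a$. It is an integrated form of the bias argument of Hodges and Lehmann (1951).

**Lemma 2.1.** Let $d:\mathbb R\to\mathbb R$ be measurable with at most linear growth. Let $\theta-a$ be exponential with rate $\kappa$, and let $X\mid\theta\sim N(\theta,w)$. Then
$$
A_w(d):=\mathbb E(d(X)-\theta)^2-w\ \ge\ 2w\kappa\int\{x-d(x)\}\phi_w(x-a)\,dx-w^2\kappa^2 .
$$

*Proof.* Put $h(x)=x-d(x)$. The density $f$ of $X$ satisfies $f'(x)=\kappa\{\phi_w(x-a)-f(x)\}$, and $\mathbb E[h(X)(X-\theta)]=-w\int hf'$. Therefore
$$
A_w(d)=\int h^2f+2w\int hf'=\int(h^2-2w\kappa h)f+2w\kappa\int h(x)\phi_w(x-a)\,dx .
$$
Finally, $h^2-2w\kappa h\ge-w^2\kappa^2$. ∎

Optimizing over $\kappa$ gives an excess risk of at least the squared bias. A rule that suppresses noise occasionally misses a signal of size $a$, which creates such a bias. A shrinkage rule cannot offset it, since it never moves a positive observation upward.

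### 2.3 Optimal Regret and Its Phase Transition

Suppose that $a\ge\sqrt{2\log(n/s)}$, and define
$$
t=2a-\sqrt{2a^2-2\log(n/s)},\qquad\varepsilon=e^{-(a-t)^2/2}.
$$
Direct calculation gives
$$
(2-\sqrt2)a\le t\le a,\qquad ne^{-t^2/2}=s\varepsilon^2. \tag{2.3}
$$

**Theorem 2.1.** There are constants $C$ and $a_0$ such that the following holds whenever $1\le s\le n/2$ and $a\ge\max\{a_0,\sqrt{2\log(n/s)}\}$.

1. Every shrinkage prior, even one chosen with knowledge of $s$ and $a$, satisfies
$$\Delta(\hat p_\pi)\ge C^{-1}a^{-4}\,ne^{-t^2/2}.$$
2. The separable Gaussian scale mixture (A.3), which depends on $n$, $s$ and $a$, satisfies
$$\Delta(\hat p_\pi)\le Ca^4\,ne^{-t^2/2}.$$

*Proof.* See Appendix A. ∎

**Remark 2.1.** The square in (2.3) produces the new exponent. A threshold $t$ leads to about $ne^{-t^2/2}$ false selections and $s\varepsilon$ missed signals, and support recovery balances these two numbers. The optimal mixture pays only about $s\varepsilon^2$ for its misses. Its slab is a very flat Laplace density convolved with $N(0,a^2)$. Up to powers of $a$, the rounded peak gains $\varepsilon$ near $a$, while the tails lose $\varepsilon^2$.

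Dropping the shrinkage requirement removes the dependence on $s$.

**Theorem 2.2.** Under the assumptions of Theorem 2.1, with $a_0$ large enough,
$$
\tfrac14\,ne^{-a^2/2}\ \le\ \inf_{\hat p}\Delta(\hat p)\ \le\ 2n\exp\{-a^2/2+2a\sqrt{\log a}\},
$$
where the infimum is over all predictive densities. The upper bound holds for a separable rule that uses $a$ but not $s$.

*Proof.* See Appendix B. ∎

**Corollary 2.1.** Let $s=n^{\beta+o(1)}$ and $a=c\sqrt{2\log n}$, with $0<\beta<1$ and $c>\sqrt{1-\beta}$ fixed. Put $\ell=2c-\sqrt{2c^2+\beta-1}$, so that $0<\ell<c$. Then
$$
\inf_{\pi\text{ shrinkage}}\Delta(\hat p_\pi)=n^{1-\ell^2+o(1)},\qquad\inf_{\hat p}\Delta(\hat p)=n^{1-c^2+o(1)}.
$$
The first formula also holds for the infimum over Gaussian scale mixtures. It tends to zero if $c>1+\sqrt{\beta/2}$ and to infinity if $c<1+\sqrt{\beta/2}$.

*Proof.* Here $t=(\ell+o(1))\sqrt{2\log n}$, so both formulas follow from the theorems. If $c\le1$, then $\ell<1$. If $c>1$, then $\ell-1$ has the sign of $2(c-1)^2-\beta$. ∎

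## 3 Hierarchical Horseshoe Prior

Given the global scale $\tau$, the Horseshoe is the Gaussian scale mixture whose scales $u_i$ are independent with density
$$
\nu_\tau(u)=\frac2\pi\,\frac{\tau}{\tau^2+u^2},\qquad u>0.
$$
Let $\hat p_{\rm Exp}$ be its predictive density under the hyperprior $ne^{-n\tau}$ of Zhai and Ročková (2026). This rule uses neither $s$ nor $a$.

**Theorem 3.1.** Let $s\ge1$, $s/n\to0$ and $\zeta=\sqrt{2\log(n/s)}$. Assume $\liminf a/\zeta\ge1$, and put $M=\zeta\,\psi(a-\zeta)$. Then
$$
(1-o(1))\,s\max\{\rho_*,M\}\le\inf_{\hat p}\sup_{\Theta_n(s;a)}\rho_n(\boldsymbol\theta,\hat p)\le\sup_{\Theta_n(s;a)}\rho_n(\boldsymbol\theta,\hat p_{\rm Exp})\le(1+o(1))\,s(\rho_*+M).
$$

*Proof.* See Appendix D. ∎

**Remark 3.1.** The bounds match when $M\to0$ or $M\to\infty$. This has three consequences.

- If $a\ge\zeta+\sqrt{\log\log(n/s)}$, then $M\to0$ and both risks are asymptotic to $s\rho_*$. This covers $a=c\sqrt{2\log n}$ for every fixed $c>1$.
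- If $a=\zeta+b$ with $b$ fixed, both risks are asymptotic to $\psi(b)\,s\sqrt{2\log(n/s)}$, whatever the value of $r$.
- If $a-\zeta\to-\infty$, no predictive density has maximum risk $O(s\sqrt{\log(n/s)})$. Indeed, the classes grow as $a$ decreases, and $\psi(b)\to\infty$ as $b\to-\infty$.

The next theorem shows how much can be gained by changing the hyperprior.

**Theorem 3.2.** Fix $c>1$ and let $a=c\sqrt{2\log n}$. As $n\to\infty$, uniformly in $1\le s\le n/2$,
$$
\inf_{\pi}\Delta(\hat p_\pi)=\frac{(2+o(1))\,s}{(1+r)\,c^2\log n},
$$
where the infimum is over Horseshoe priors with any probability distribution for $\tau$ on $(0,\infty)$. The fixed choice $\tau=1/(n\log^2n)$ attains this asymptotic value.

*Proof.* See Appendix E. ∎

**Remark 3.2.** Take $c>\sqrt6$, as in Zhai and Ročková (2026), and $s=n^{\beta+o(1)}$ with $0<\beta<1$. Every Horseshoe then has regret at least $n^{\beta+o(1)}$. The regret of the mixture in Theorem 2.1 tends to zero.

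## 4 Concluding Remarks

For $c>1$ and $s/n\to0$, the Horseshoe with the exponential hyperprior is optimal to first order. Under polynomial sparsity, its additive regret can still be reduced by a polynomial factor by changing the mixing distribution. A second polynomial factor requires giving up shrinkage, and no hierarchy among the scales can recover it.

Some questions remain open. The bounds in Theorem 2.1 differ by a factor of order $a^8$, and the rules attaining the upper bounds in Section 2 use the value of $a$. Theorem 3.1 leaves a factor of at most two in the narrow range where $M$ is of order one.

## Appendix A: Proof of Theorem 2.1

By (2.3), for $a_0$ large we have $t-1/a\ge a/2\ge a-t$ and $\varepsilon\ge e^{-a^2/8}$.

### A.1 Lower Bound: One Coordinate

Let $\kappa=c_1\varepsilon/a^2$, where $c_1\le1$ is chosen in A.2. For $a_0$ large, $e^{-a^2/2}\le\kappa\le\varepsilon$.

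Suppose that $d(x)$ lies between $0$ and $x$. Put $h(x)=x-d(x)$ and $B_w(d)=\int d^2\phi_w$. We have $h\ge0$ on $[0,\infty)$, and for $w\le1$,
$$
\int_{-\infty}^0|h(x)|\phi_w(x-a)\,dx\le e^{-a^2/2}\int_{-\infty}^0|x|\phi_w(x)\,dx\le\kappa .
$$
With $I=[t-1/a,t]$, Lemma 2.1 gives
$$
A_w(d)\ge-3\kappa^2+2w\kappa\int_Ih(x)\phi_w(x-a)\,dx\ge-3\kappa^2. \tag{A.1}
$$

Let $J=[1-a^{-2},1]$, which lies in $[v,1]$ for $a_0$ large. For $w\in J$ and $x\in I$, we have $\phi_w(x-a)\ge\varepsilon/C$ and $\phi_w(x)\ge e^{-t^2/2}/C$. Since $x\ge a/2$, either $h(x)\ge a/4$ or $d(x)\ge a/4$. Hence, by (2.3),
$$
2sw\kappa h(x)\phi_w(x-a)+\frac n2d(x)^2\phi_w(x)\ge c_2\min\{s\kappa a\varepsilon,\ a^2s\varepsilon^2\}=c_2s\kappa a\varepsilon ,
$$
where $c_2$ does not depend on $c_1$. Integrating over $I$, we obtain for all $w\in[v,1]$
$$
sA_w(d)+\frac n2B_w(d)\ge-3s\kappa^2+c_2s\kappa\varepsilon\,\mathbf 1\{w\in J\}. \tag{A.2}
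$$

### A.2 Lower Bound: Dependent Coordinates

Let $\Lambda_k$ choose a uniformly random support of size $k$ and give it independent entries distributed as in Lemma 2.1. Both $\Lambda_{s-1}$ and $\Lambda_s$ are supported on $\Theta_n(s;a)$.

Fix $w$, and write $d_i=\hat\theta_{w,i}(\,\cdot\,,\boldsymbol X_{-i})$ for the $i$th posterior mean as a function of $x_i$. Let $\mathbb E_{i,j}$ average over $\boldsymbol X_{-i}$ when $j$ such signals are placed uniformly among the other $n-1$ coordinates. Conditioning on whether $i$ belongs to the support gives
$$
T_k(w):=\int\mathbb E_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}_w-\boldsymbol\theta\|^2\,d\Lambda_k-kw=\sum_{i=1}^n\Big\{\frac kn\,\mathbb E_{i,k-1}A_w(d_i)+\frac{n-k}n\,\mathbb E_{i,k}B_w(d_i)\Big\}.
$$
The first term in braces is absent if $k=0$.

The signal terms of $T_s$ and the noise terms of $T_{s-1}$ involve the same expectation $\mathbb E_{i,s-1}$. Since $n-s+1\ge n/2$, (A.2) applies to their sum. The noise terms of $T_s$ are nonnegative, and (A.1) bounds the signal terms of $T_{s-1}$. Thus
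$$
T_s(w)+T_{s-1}(w)\ge-6s\kappa^2+c_2s\kappa\varepsilon\,\mathbf 1\{w\in J\}.
$$
By (2.1) and $\int_v^1w^{-2}dw=1/r$,
$$
2\Delta(\hat p_\pi)\ge\int_v^1\frac{T_s(w)+T_{s-1}(w)}{2w^2}\,dw\ge s\kappa\Big(\frac{c_2\varepsilon}{2a^2}-\frac{3\kappa}r\Big).
$$
With $c_1=\min\{1,rc_2/12\}$, the right side is at least $c_1c_2s\varepsilon^2/(4a^4)$. By (2.3), this proves the first assertion.

### A.3 Upper Bound: The Prior

Now let $\kappa=\min\{1/a,\,C_1a^2\varepsilon\}$, where $C_1$ is chosen in A.6. The other constants in A.3–A.5 do not depend on $C_1$. Let $g$ be the convolution of $\phi_{a^2}$ with the Laplace density $(\kappa/2)e^{-\kappa|x|}$. Take the coordinates independent with law
$$
(1-\eta)\delta_0+\eta g,\qquad\frac\eta{1-\eta}=\frac{e^{-t^2/2}}\kappa. \tag{A.3}
$$
The Laplace law is a Gaussian scale mixture, and hence so is (A.3).

Put $f_w=g*\phi_w$. Then
$$
f_w''=\kappa^2(f_w-\phi_{a^2+w}),\qquad f_w\le\kappa/2,\qquad f_1(y)\ge C^{-1}\kappa e^{-|y|/a}. \tag{A.4}
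$$
The identity follows from the distributional second derivative of the Laplace density. The last bound follows from Jensen's inequality and $\kappa\le1/a$.

The univariate predictive density is a mixture of $\phi_r$ and $\hat p_g(\cdot\mid y)$. By (A.4), the posterior odds $\Omega(y)$ of the slab satisfy
$$
C^{-1}e^{-|y|/a}e^{(y^2-t^2)/2}\le\Omega(y)\le2e^{(y^2-t^2)/2}.
$$
We bound the univariate risk by retaining one mixture component at a time.

### A.4 Noise Case: $\theta=0$

Retain $\phi_r$. Use $\log(1+z)\le z$ on $\{|Z|\le t\}$ and the Gaussian tail bound on its complement. This gives
$$
\rho_1(0,\hat p_\pi)\le\mathbb E\log\{1+2e^{(Z^2-t^2)/2}\}\le Ca\,e^{-t^2/2}. \tag{A.5}
$$

### A.5 Signal Case: $|\theta|\ge a$

By symmetry, take $\theta\ge a$. Retaining the slab gives
$$
\rho_1(\theta,\hat p_\pi)\le\rho_1(\theta,\hat p_g)+\mu(\theta),\qquad\mu(\theta)=\mathbb E_\theta\log\{1+1/\Omega(Y)\}.
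$$
By (A.4), $2f_w''/f_w\le2\kappa^2-4\kappa\phi_{a^2+w}$. Equations (2.1) and (2.2) therefore yield
$$
\rho_1(\theta,\hat p_g)-\rho_*\le\int_v^1\{\kappa^2-2\kappa\phi_{a^2+2w}(\theta)\}\,dw\le\kappa^2-c_3\frac\kappa a\,\mathbf 1\{\theta\le2a\}. \tag{A.6}
$$

To bound $\mu(\theta)$, we split at $Y=t$. For $y\le t$,
$$
\log\{1+1/\Omega(y)\}\le C+2a(t-y),\qquad\phi_1(y-\theta)\le\varepsilon\,\phi_1(y-t).
$$
For $y>t$,
$$
1/\Omega(y)\le Ce^{-(t-1/a)(y-t)}\le Ce^{-(a-t)(y-t)},
$$
and $\mathbb E_\theta e^{-(a-t)(Y-t)}\le\varepsilon$. Hence
$$
\mu(\theta)\le Ca\varepsilon\qquad(\theta\ge a). \tag{A.7}
$$
For $\theta\ge2a$, a Gaussian integral gives the stronger bound
$$
\mu(\theta)\le\mathbb E_\theta[1/\Omega(Y)]\le Ce^{t^2/2-\theta^2/4+\theta/(2a)}\le Ce^{t^2/2-a^2}\le C\varepsilon^2. \tag{A.8}
$$
The last step uses $0\le t\le a$.

### A.6 Conclusion

Choose $C_1$ so that $c_3C_1$ exceeds the constant in (A.7). If $\kappa=C_1a^2\varepsilon$, the negative term in (A.6) absorbs $\mu(\theta)$ on $[a,2a]$, and (A.8) applies beyond $2a$. Otherwise $1\le C_1a^3\varepsilon$, and (A.7) is itself at most $Ca^4\varepsilon^2$.

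In both cases, $\rho_1(\theta,\hat p_\pi)-\rho_*\le Ca^4\varepsilon^2$ for all $|\theta|\ge a$. Summing over coordinates and using (A.5) and (2.3),
$$
\Delta(\hat p_\pi)\le Ca^4s\varepsilon^2+Ca\,ne^{-t^2/2}\le Ca^4ne^{-t^2/2}.\qquad∎
$$

## Appendix B: Proof of Theorem 2.2

### B.1 Two Lemmata

A restriction to a half-line allows improvement on the usual estimator without lowering the minimax value (Katz, 1961). We need an improvement that is strict at the endpoint and decays slowly.

**Lemma B.1.** Let $d_0(y)=y+1/(y+2)$ for $y\ge-1$, and $d_0(y)=0$ otherwise. If $Y\sim N(x,1)$ with $x\ge0$, then
$$
\mathbb E(d_0(Y)-x)^2\le1-\frac1{14(1+x)^2}.
$$

*Proof.* The function $d_0$ is Lipschitz, so Stein's identity gives
$$
\mathbb E(d_0(Y)-x)^2-1=\mathbb E[Y^2-2;\,Y<-1]-\mathbb E[(Y+2)^{-2};\,Y\ge-1].
$$
For $y<-1$, we have $(y^2-2)e^{xy}\le(y^2-2)e^{-\sqrt2x}$. The first term is therefore at most
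$$
\{\phi_1(1)-\mathbb P(Z>1)\}e^{-\sqrt2x}\le0.084\,e^{-\sqrt2x}\le0.45/(x+2.3)^2.
$$
Also, $\mathbb P(Y\ge-1)\ge0.84$ and $\mathbb E[Y+2\mid Y\ge-1]\le x+2.3$. By Jensen's inequality, the subtracted term is at least $0.84/(x+2.3)^2$. The claim follows since $0.39/2.3^2>1/14$. ∎

We record two facts about $\psi$. From $\log(1+e^z)\le z_++e^{-|z|}$,
$$
\mathbb E\log\{1+e^{\xi(Z-b)}\}\le\xi\psi(b)+1/\xi\qquad(\xi>0). \tag{B.1}
$$
Next, if $\zeta\to\infty$ and $\zeta'=\zeta+O(\zeta^{-1}\log\zeta)$, then uniformly in $a$,
$$
\zeta\psi(a-\zeta')=(1+o(1))\,\zeta\psi(a-\zeta)+o(1). \tag{B.2}
$$
For $a-\zeta\le\log\zeta$, this follows from $|(\log\psi)'(b)|\le C(1+b_+)$. For larger $a$, both sides are $o(1)$.

The next lemma concerns the single-spike prior, which also underlies the block construction of Mukherjee and Johnstone (2015).

**Lemma B.2.** Let $\mathcal B_m(a)$ be the predictive Bayes risk of the uniform prior on $\{a\boldsymbol e_1,\dots,a\boldsymbol e_m\}\subset\mathbb R^m$, and let $\zeta_m=\sqrt{2\log m}$. If $m\to\infty$ and $\liminf a/\zeta_m\ge1$, then
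$$
\mathcal B_m(a)\ge(1-o(1))\,\zeta_m\psi(a-\zeta_m)-o(1).
$$

*Proof.* Let $J$ be the location of the spike, and let $\mathsf H$ denote entropy. The Bayes risk is the conditional mutual information $\mathsf H(J\mid\boldsymbol Y)-\mathsf H(J\mid\boldsymbol Y,\tilde{\boldsymbol Y})$.

The expected maximum of $m-1$ independent standard normals is $\zeta'=\zeta_m+O(\zeta_m^{-1}\log\zeta_m)$. By Jensen's inequality,
$$
\mathsf H(J\mid\boldsymbol Y)=\mathbb E\log\Big(1+\sum_{j\ne J}e^{a(Y_j-Y_J)}\Big)\ge a\,\mathbb E\Big(\max_{j\ne J}Y_j-Y_J\Big)_+\ge a\,\psi(a-\zeta').
$$
The vector $\boldsymbol X=\sqrt v(\boldsymbol Y+\tilde{\boldsymbol Y}/r)$ has unit noise variance and a spike of size $a/\sqrt v$. Bound the second entropy by the logarithmic loss of weights proportional to $e^{\zeta_mX_j}$. Applying Jensen's inequality to the noise coordinates gives
$$
\mathsf H(J\mid\boldsymbol Y,\tilde{\boldsymbol Y})\le\mathbb E\log\{1+e^{\zeta_m(\zeta_m-a/\sqrt v-Z)}\}.
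$$
This is $o(1)$ by (B.1), because $v<1$. Now apply (B.2). ∎

### B.2 Upper Bound

Let $b=2\sqrt{\log a}$ and $\xi=a-b$, so that $2\le b\le\xi$ for $a_0$ large. In each coordinate, mix the three densities
$$
N(0,r),\qquad N\big(a+d_0(y-a),\,1+r\big),\qquad N\big(-a-d_0(-y-a),\,1+r\big)
$$
with weights proportional to $1$, $e^{\xi(y-\xi)}$ and $e^{\xi(-y-\xi)}$.

**Noise case.** Retaining the first component bounds the risk at zero by $2\,\mathbb Ee^{\xi(Z-\xi)}=2e^{-\xi^2/2}$.

**Signal case.** By symmetry, let $\theta=a+x$ with $x\ge0$. The KL divergence from $N(\theta,r)$ to $N(z,1+r)$ is $\rho_*+\{(z-\theta)^2-1\}/\{2(1+r)\}$. By Lemma B.1, the second component has risk at most
$$
\rho_*-\frac1{28(1+r)(1+x)^2}.
$$
The negative logarithm of its weight is
$$
\log\{1+e^{\xi(\xi-Y)}+e^{-2\xi Y}\}\le3\log\{1+e^{\xi(\xi-Y)}\}\le\frac{3\xi}b\,e^{b(\xi-Y)},
$$
where we used $\log(1+z)\le z^p/p$ with $p=b/\xi$. The expectation is at most
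$$
3a\,e^{-b^2/2-bx}\le3a^{-1}(1+x)^{-2}.
$$
For $a\ge84(1+r)$, every signal therefore has risk at most $\rho_*$. It follows that $\Delta\le2ne^{-\xi^2/2}$, which implies the stated bound.

### B.3 Lower Bound

Let $m=\lceil e^{a^2/2}\rceil$. By Lemma B.2, $\mathcal B_m(a)\ge\rho_*+1$ for $a_0$ large. Bayes risks add over independent blocks, and coordinates known to be zero add nothing.

If $n\ge m$, place independent single-spike priors on $k=\lfloor n/m\rfloor$ blocks of size $m$. Since $k\le ne^{-a^2/2}\le s$, this prior is supported on the class. Hence $\Delta(\hat p)\ge k\ge n/(2m)$.

If $n<m$, let $k=\lceil m/n\rceil$ and embed the single-spike problem in $\mathbb R^{kn}$. Apply $\hat p$ separately to the $k$ blocks of length $n$. Each block mean lies in $\Theta_n(s;a)$, so $\mathcal B_m(a)\le\rho_*+k\Delta(\hat p)$. Hence $\Delta(\hat p)\ge1/k\ge n/(2m)$.

The result follows from $m\le2e^{a^2/2}$. ∎

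## Appendix C: Lemmata on the Horseshoe

Write $m_{w,\tau}(x)=\int_0^\infty\phi_{w+u^2}(x)\nu_\tau(u)\,du$ and
$$
N_\tau(y)=\frac{m_{1,\tau}(y)}{\phi_1(y)}=\int_0^\infty\frac{1}{\sqrt{1+u^2}}\exp\Big\{\frac{y^2u^2}{2(1+u^2)}\Big\}\nu_\tau(u)\,du .
$$
For one coordinate, let $W=v(Y+\tilde Y/r)\sim N(\theta,v)$. Factoring the Gaussian likelihood gives two forms of the fixed-$\tau$ predictive density:
$$
\hat p_\tau(\tilde Y\mid Y)=\phi_{1+r}(\tilde Y-Y)\frac{m_{v,\tau}(W)}{m_{1,\tau}(Y)}=\phi_r(\tilde Y)\frac{N_{\tau/\sqrt v}(W/\sqrt v)}{N_\tau(Y)}. \tag{C.1}
$$

**Lemma C.1.** For each $y$, $N_\tau(y)/\tau$ is nonincreasing in $\tau$, and $e^{2\tau}N_\tau(y)$ is nondecreasing. Moreover, $e^{-2\tau}\le N_\tau(y)\le1+\tau G(y)$ for a function $G\ge0$ with $\mathbb EG(Z)<\infty$.

*Proof.* The first claim, also used by Zhai and Ročková (2026), holds because $\nu_\tau/\tau$ decreases in $\tau$.

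The densities proportional to $(1+u^2)^{-1/2}\nu_\tau(u)$ increase with $\tau$ in likelihood ratio order. Thus $N_\tau(y)/N_\tau(0)$ is nondecreasing in $\tau$, and it is at least one. Next,
$$
N_\tau(0)=\frac2\pi\int_0^\infty\frac{d\lambda}{(1+\lambda^2)\sqrt{1+\tau^2\lambda^2}} .
$$
Differentiating gives $-\partial_\tau N_\tau(0)\le\min\{2/\pi,\ N_\tau(0)/\tau\}$. Since $N_{0+}(0)=1$, the first bound shows that $\partial_\tau\log N_\tau(0)\ge-2$ for $\tau\le1$. The second shows the same for $\tau\ge1$. This proves the second monotonicity claim and the lower bound.

Finally, $\nu_\tau(u)\le\tau/u^2$ gives $N_\tau(y)-N_\tau(0)\le\tau G(y)$, where
$$
G(y)=\int_0^\infty\frac{e^{y^2u^2/\{2(1+u^2)\}}-1}{u^2\sqrt{1+u^2}}\,du,\qquad\mathbb EG(Z)=\int_0^\infty\frac{1-(1+u^2)^{-1/2}}{u^2}\,du<\infty .\qquad∎
$$

**Lemma C.2.** Let $\theta=0$ and $H=\{2+G(W/\sqrt v)\}/\sqrt v$, so that $\mathbb EH<\infty$. The KL loss of $\hat p_\tau(\cdot\mid Y)$ is at most $\mathbb E[\chi(\tau H)\mid Y]$, where $\chi(z)=2z\min(z,1)$.

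*Proof.* Let $R=N_{\tau/\sqrt v}(W/\sqrt v)$. By (C.1), $\mathbb E[R\mid Y]=N_\tau(Y)$, and the loss equals
$$
\log N_\tau(Y)-\mathbb E[\log R\mid Y]\le\mathbb E[R-1-\log R\mid Y].
$$
By Lemma C.1, both $R-1-\log R$ and $|R-1|$ are at most $\tau H$. When $\tau H\le1/2$, we also have $R-1-\log R\le(R-1)^2$. ∎

**Lemma C.3.** For $w,w'\in[v,1]$, $0<u_0\le1\le K$, $\tau>0$ and all $x,x'$,
$$
\frac{\int_0^K\phi_{w+u^2}(x)\nu_\tau(u)\,du}{m_{w',\tau}(x')}\le C(1+x'^2)\Big\{\frac1\tau\,e^{-\frac{x^2}{2(1+u_0^2)}}+\Big(K+\frac1{u_0}\Big)e^{-\frac{x^2}{2(1+K^2)}}\Big\}.
$$

*Proof.* Put $D=1+|x'|$. Restricting the denominator to $u\in[D,2D]$ gives $m_{w',\tau}(x')\ge\nu_\tau(2D)/C$. Also,
$$
\nu_\tau(u)/\nu_\tau(2D)\le1+4D^2/(\tau^2+u^2).
$$
The integral of $(\tau^2+u^2)^{-1}$ is at most $\pi/(2\tau)$ on $[0,u_0]$, and at most $1/u_0$ on $[u_0,K]$. On each interval, use $\phi_{w+u^2}(x)\le Ce^{-x^2/\{2(1+u^2)\}}$ and bound the exponential by its value at the right endpoint. ∎

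## Appendix D: Proof of Theorem 3.1

Let $\tau_0=s/(n\zeta^2)$. By Lemma C.1, the posterior density of $\tau$ is $e^{-3n\tau}$ times a nondecreasing function. Consequently, for every $\boldsymbol Y$,
$$
\Pi(\tau\ge\tau_0\mid\boldsymbol Y)\ge e^{-3n\tau_0}.
$$
Let $\Pi_0$ be the posterior conditioned on $\tau\ge\tau_0$. Retain this part of the predictive mixture, and then apply Jensen's inequality. Writing $L$ for the univariate KL loss, we obtain
$$
\rho_n(\boldsymbol\theta,\hat p_{\rm Exp})\le\frac{3s}{\zeta^2}+\sum_{i=1}^n\mathbb E\int L\big(\theta_i,\hat p_\tau(\cdot\mid Y_i)\big)\,\Pi_0(d\tau\mid\boldsymbol Y). \tag{D.1}
$$

### D.1 Signal Case: $|\theta_i|\ge a$

Drop the index and, by symmetry, take $\theta\ge a\ge\zeta/2$. By (C.1), the summand in (D.1) is at most
$$
\rho_*+\mathbb E\sup_{\tau\ge\tau_0}\log\frac{m_{1,\tau}(Y)}{m_{v,\tau}(W)} .
$$
Split the integral defining the numerator at $K=\sqrt\zeta$.

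**Large scales.** Put $k=(1+K^{-2})^{1/2}$ and $F(x)=\int_K^\infty\phi_{u^2}(x)\nu_\tau(u)\,du$. The part of the numerator with $u>K$ is at most $F(Y/k)$, while $m_{v,\tau}(W)\ge F(W)/k$. The function $F$ decreases in $|x|$. For $z\ge1$, a change of variable and $\nu_\tau(zu)\ge z^{-2}\nu_\tau(u)$ give $F(zx)\ge z^{-2}F(x)$. This part of the ratio is therefore at most
$$
E_0=k^3\max\{1,W^2/Y^2\}.
$$

**Small scales.** Apply Lemma C.3 with $u_0=1/\zeta$. For $\tau\ge\tau_0$, the remaining part is at most $E_1+E_2$, where
$$
E_1=C(1+W^2)\,\zeta^2e^{\zeta^2/2}e^{-\frac{Y^2}{2(1+\zeta^{-2})}},\qquad E_2=C(1+W^2)\,\zeta e^{-\frac{Y^2}{2(1+\zeta)}}.
$$

Since $E_0\ge1$,
$$
\log(E_0+E_1+E_2)\le\log E_0+\log(1+E_1)+E_2 .
$$
We have $\mathbb E\log E_0=o(1)$ uniformly in $\theta\ge\zeta/2$, because $k\to1$ and $\mathbb E\big|\log|1+zZ|\big|\to0$ as $z\to0$. Gaussian integration gives $\mathbb EE_2\le C\zeta\theta^2e^{-\theta^2/(C\zeta)}=o(1)$, uniformly on the same range.

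If $\theta\ge3\zeta$, then similarly $\mathbb EE_1\le C\theta^2\zeta^2e^{\zeta^2/2-\theta^2/5}=o(1)$. If $\theta\le3\zeta$, then $\mathbb E[1+W^2\mid Y]\le C\zeta^2e^{Y^2/(2\zeta^2)}$. With $q=1-2/\zeta^2$, it follows that
$$
\mathbb E[E_1\mid Y]\le C\zeta^4e^{\zeta^2/2-qY^2/2}=e^{q(\zeta'^2-Y^2)/2}\le e^{q\zeta'(\zeta'-Y)},
$$
where the equality defines $\zeta'=\zeta+O(\zeta^{-1}\log\zeta)$. Conditional Jensen's inequality, (B.1) and (B.2) give $\mathbb E\log(1+E_1)\le(1+o(1))M+o(1)$.

Each signal thus contributes at most $\rho_*+(1+o(1))M+o(1)$, uniformly over the class.

### D.2 Noise Case: $\theta_i=0$

Following Zhai and Ročková (2026), we separate $Y_i$ from the posterior of $\tau$. Let $Q_i$ have density proportional to
$$
\tau^{s+1}e^{-n\tau}\prod_{j\ne i:\ \theta_j=0}N_\tau(Y_j)\,\mathbf 1\{\tau\ge\tau_0\}.
$$
At most $s+1$ likelihood factors have been omitted. By Lemma C.1, $d\Pi_0/dQ_i$ is nonincreasing, so $Q_i$ stochastically dominates $\Pi_0$. Moreover, $Q_i$ is independent of $(Y_i,\tilde Y_i)$.

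Restricting to $[s/n,2s/n]$ and using $N_\tau\ge e^{-2\tau}$ bounds the normalizing constant below by $(s/n)^{s+2}e^{-6s}$. Since $\mathbb EN_\tau(Z)=1$ and $xe^{6-x}\le1$ for $x\ge9$,
$$
\mathbb E\int\tau^2\,dQ_i\le\Big(\frac sn\Big)^2\Big\{81+\int_9^\infty x^3(xe^{6-x})^s\,dx\Big\}\le C\Big(\frac sn\Big)^2.
$$
The function $\chi$ in Lemma C.2 is increasing. For any $T>0$,
$$
\mathbb E\chi(\tau H)\le2\tau\,\mathbb E[H;H>T]+2T^2\tau^2 .
$$
The noise coordinates therefore contribute at most $Cs\,\mathbb E[H;H>T]+CT^2s^2/n$ in total. With $T=(n/s)^{1/4}$, this is $o(s)$.

### D.3 Conclusion

Substituting both cases into (D.1) proves the upper bound.

For the lower bound, place independent single-spike priors on $s$ blocks of size $\lfloor n/s\rfloor$. By Lemma B.2 and (B.2), the Bayes risk is at least $s\{(1-o(1))M-o(1)\}$.

Alternatively, fix a support of size $s$. Give its entries independent smooth priors with compact support in $(a,\infty)$ and Fisher information $\mathcal I$. By the van Trees inequality, each has Bayes quadratic risk at least $w/(1+w\mathcal I)$. Widening the prior sends $\mathcal I$ to zero, and (2.1) gives the lower bound $s\rho_*$. The larger of the two bounds is $(1-o(1))s\max\{\rho_*,M\}$. ∎

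## Appendix E: Proof of Theorem 3.2

Since $\frac12\int_v^18\,dw=4/(1+r)$ and $a^2=2c^2\log n$, the claimed regret corresponds to the value $8/a^2$ for $\mathbb EU_{w,i}$ in (2.2).

Put $V=x_i^2/\{2(w+u_i^2)\}$. Differentiating the Gaussian mixture gives
$$
x_i^2\,U_{w,i}(\boldsymbol x)=\mathcal T:=8\,\mathbb EV^2-4\,\mathbb EV-4(\mathbb EV)^2,
$$
where the expectations are over the posterior of $u_i$. The functional $\mathcal T$ is concave in the law of $V$, and $\mathcal T\ge4\,\mathbb E(V^2-V)\ge-1$. Also, $-2/v\le U_{w,i}\le2x_i^2/v^2$.

Let $K=|x_i|^{1/2}$. Given a value $\tau\le1$ and the event $u_i>K$, the density of $V$ is proportional to
$$
e^{-V}\frac{(w+u_i^2)^{3/2}}{u_i(\tau^2+u_i^2)}=e^{-V}\{1+O(1/|x_i|)\},\qquad0<V<\frac{x_i^2}{2(w+K^2)}.
$$
Its first two moments tend to $1$ and $2$. Thus, for this conditional law,
$$
\mathcal T\to8\quad\text{as }|x_i|\to\infty,\text{ uniformly in }\tau\le1\text{ and }w\in[v,1]. \tag{E.1}
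$$

### E.1 Lower Bound

Take any hyperprior. Let $\boldsymbol\theta$ have $s$ entries equal to $a$ and the rest zero. For fixed $w$, put $p(\boldsymbol x)=\Pi(\tau>1\mid\boldsymbol X=\boldsymbol x)$ and $\bar p=\mathbb E_{\boldsymbol\theta}\,p(\boldsymbol X)$.

**Signal case.** On $u_i\le K$, we have $V\ge2$ for large $|x_i|$, and hence $\mathcal T\ge8$. Concavity and (E.1) give
$$
x_i^2U_{w,i}(\boldsymbol x)\ge8-o(1)-9p(\boldsymbol x)\qquad\text{as }|x_i|\to\infty,
$$
uniformly in the hyperprior and the other coordinates. The event $|X_i-a|>\sqrt a$ has probability $o(a^{-2})$. Therefore $\mathbb EU_{w,i}\ge(8-o(1)-10\bar p)/a^2$.

**Noise case.** Given $\tau$ and $x_j$, the posterior of $u_j$ increases in likelihood ratio order with both $\tau$ and $|x_j|$. Comparing with $\tau=1$ and $x_j=0$ gives $|\hat\theta_{w,j}(\boldsymbol x)|\ge c_4\,p(\boldsymbol x)|x_j|$.

Let $S=\sum_{j:\theta_j=0}X_j^2$, so that $\mathbb ES^{-1}=1/\{w(n-s-2)\}$. By the Cauchy–Schwarz inequality, for $n$ large,
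$$
\sum_{j:\theta_j=0}\mathbb E\hat\theta_{w,j}^2\ge c_4^2\,\mathbb E[p(\boldsymbol X)^2S]\ge c_4^2\,\bar p^2/\mathbb ES^{-1}\ge c_5n\bar p^2 .
$$

Adding the two cases and minimizing over $\bar p$ gives
$$
\mathbb E\|\hat{\boldsymbol\theta}_w-\boldsymbol\theta\|^2-sw\ge\frac{(8-o(1))sw^2}{a^2}-\frac{Cs^2}{na^4}=\frac{(8-o(1))sw^2}{a^2}.
$$
Integration in (2.1) proves the lower bound.

### E.2 Upper Bound

Fix $\tau=1/(n\log^2n)$.

**Noise case.** By Lemma C.2, the noise coordinates contribute at most $2n\tau\,\mathbb EH=o(s/a^2)$.

**Signal case.** Choose constants $c'\in(1,c)$ and $u_0\in(0,1)$ with $1+u_0^2<c'^2$. Suppose that $|x_i|\ge c'\sqrt{2\log n}$, so that $n\le e^{x_i^2/(2c'^2)}$. Lemma C.3, with $x=x'=x_i$ and $w'=w$, shows that $u_i\le K$ has posterior probability $o(x_i^{-4})$. Since $V\le x_i^2/(2v)$, this event contributes $o(1)$ to the first two moments of $V$. As in (E.1), we obtain $x_i^2U_{w,i}=8+o(1)$ uniformly on this range.

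For $|\theta_i|\ge a$ and large $n$, the range contains every $x_i$ with $|x_i-\theta_i|\le|\theta_i|^{1/2}$. Outside that interval, the bound $U_{w,i}\le2x_i^2/v^2$ contributes $o(\theta_i^{-2})$ to the expectation. Hence $\mathbb EU_{w,i}\le(8+o(1))/a^2$, uniformly over the class and over $w\in[v,1]$.

By (2.1) and (2.2), each signal has risk at most $\rho_*+(4+o(1))/\{(1+r)a^2\}$. Summing over coordinates completes the proof. ∎
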